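\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Xp}{\mathcal{X}^{+}}
\newcommand{\Xm}{\mathcal{X}^{-}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\MAC}{\mathit{MAC}}
\newcommand{\IMAC}{$\epsilon$-\textit{IMAC}}
\newcommand{\bigO}{\mathcal{O}}

\title{Sharp Query Bounds for Evading Convex-Inducing Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who can query a detector may look for the cheapest change that escapes it. We determine, up to lower-order terms, how many queries a deterministic adversary needs when the detected class is convex and the cost is a weighted $\ell_1$ distance. In dimension $D$, at an accuracy corresponding to $L$ steps of binary search, the answer is
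\[
\min_{0<\beta<1}\frac{L+(2D-1)\log_2(1/\beta)}{\log_2(2-\beta)}.
\]
A simple algorithm attains this value, rounded up. No algorithm saves more than $\bigO(\sqrt{D\log D})$ queries, or more than $\bigO(\log D)$ queries when $L=\Omega(D)$. The lower bound also determines the capacity of the adversarial Z-channel with feedback.
\end{abstract}

\section{INTRODUCTION}

A deployed classifier reveals a little about itself with every decision. A spammer, for instance, can submit variants of a message, see which are blocked, and work towards a variant that passes the filter while staying close to the original. The number of trials this takes is a basic measure of the protection that the filter offers.

\citet{lowd} formalized this task for linear classifiers. \citet{nelson10,nelson12} extended it to classifiers for which one of the two classes is convex. For a convex positive class and a weighted $\ell_1$ cost, their \textsc{$K$-step MultiLineSearch} uses $\bigO(L+\sqrt L\,D)$ queries, where $D$ is the dimension and $L$ is the length of a one-dimensional binary search to the required accuracy. Their lower bound is $\max\{D,L\}$.

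We find the worst-case complexity $Q(D,L)$ of this problem, including its leading constant, for every relation between $D$ and $L$. Let
\begin{equation}\label{eq:Qstar}
Q^*(D,L)=\min_{0<\beta<1}\frac{L+(2D-1)\log_2(1/\beta)}{\log_2(2-\beta)}.
\end{equation}
Theorems~\ref{thm:upper} and~\ref{thm:lower} show that
\[
Q^*-\bigO\big(\sqrt{D\log 2D}\big)\;\le\; Q\;\le\;\lceil Q^*\rceil .
\]
The error does not depend on $L$, and its order cannot be reduced uniformly in $L$. It falls to $\bigO(\log 2D)$ when $L=\Omega(D)$. The lower bound covers all deterministic algorithms, wherever in feature space they query. One consequence is that $(2.698\ldots)(D+L)$ queries always suffice, and that no smaller constant does.

\medskip\noindent\textbf{Related Work.}
The strongest earlier bounds that we know of come from combinatorial search and predate the evasion problem. \citet{gao} proved that finding an extremum of $n$ numbers from a universe $U$ takes $\Theta(n+\log|U|)$ evaluations of unary predicates. With threshold predicates this is a discrete multi-line search, so we regard the order $\Theta(D+L)$ as known and claim no credit for it. \citet{rivest} showed that finding the least root of several increasing functions is equivalent to a search in which only one kind of answer may be false, the \emph{half-lie game}. In our notation their estimate for search along the axes is $L+(2D-1)\log_2L+\bigO(D\log D)$. These results leave a constant factor and an additive $\bigO(D\log D)$ undetermined, respectively. We use the connection found by Rivest et al., together with a family of convex bodies for which queries off the axes do not help.

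For the half-lie game with arbitrary questions, \citet{dumitriu} obtained the asymptotics for a fixed number of lies. A linear number of lies corresponds to coding with feedback over the Z-channel. There \citet{deppe} gave a strategy whose rate is the function $V$ of Section~\ref{sec:terms}, and an upper bound on the rate that does not match it. Their strategy asks about unions of intervals, while a line search provides only thresholds. We attain the same function with thresholds at every finite length. Our main technical contribution is the matching converse.

Our algorithm combines two familiar ideas: querying a quantile of a weight distribution \citep{horstein} and discounting hypotheses multiplicatively \citep{littlestone}. The converse refines the volume arguments that go back to \citet{berlekamp}.

When the negative class is convex, evasion is convex optimization with a membership oracle. \citet{lee} gave an algorithm for that problem whose query count is nearly quadratic in $D$, and \citet{vempala} proved a nearly quadratic lower bound for linear objectives. We do not treat that case.

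\section{PROBLEM SETUP}

We use the model of \citet{nelson10}. A fixed, unknown classifier divides $\mathbb R^D$ into a positive class $\Xp$, which we assume is convex, and a negative class $\Xm$. The adversary holds a target $\x^A\in\Xp$ and an instance $\x^-\in\Xm$. A \emph{membership query} returns the label, `$+$' or `$-$', of any chosen point.

\subsection{Adversarial Cost}

Given weights $0<c_d<\infty$, the cost of an instance is
\[
A(\x)=\sum_{d=1}^D c_d\,|x_d-x^A_d|.
\]
The \emph{minimal adversarial cost} is $\MAC=\inf_{\x\in\Xm}A(\x)$. An \IMAC\ is a negative instance of cost at most $(1+\epsilon)\MAC$. Writing $\boldsymbol\delta_d$ for the coordinate vectors, we let $\W=\{\pm\boldsymbol\delta_d/c_d\}$ be the set of $2D$ axis directions of unit cost.

\subsection{Search Terminology}\label{sec:terms}

The adversary starts with bounds $0<C^+\le\MAC\le C^-=A(\x^-)$. The \emph{level} of a cost $C$ is $\log_{1+\epsilon}(C/C^+)$. The level of the $\MAC$ lies in $[0,m]$ and has to be located to within $1$, where
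\[
m=\log_{1+\epsilon}(C^-/C^+),\qquad L=\lceil\log_2m\rceil .
\]
We assume $L\ge1$, since otherwise $\x^-$ is already an \IMAC.

For $x,y\ge0$ define
\[
\lambda_\beta(x,y)=x\ln(2-\beta)+y\ln\beta,\qquad V(x,y)=\sup_{0<\beta\le1}\lambda_\beta(x,y).
\]
The function $V$ is nonnegative and homogeneous of degree one. It is nondecreasing in $x$ with slope at most $\ln2$, it vanishes for $x\le y$, and $V(x,0)=x\ln 2$. For $x>y>0$ the supremum is attained at $\beta=2y/(x+y)$, and
\begin{equation}\label{eq:V}
V(x,y)=x\ln\frac{2x}{x+y}+y\ln\frac{2y}{x+y},\qquad
\frac{\partial V}{\partial x}=\ln\frac{2x}{x+y}\ge\frac{x-y}{2x}.
\end{equation}
Hence $Q^*$ in Eq.~\eqref{eq:Qstar} is the unique solution of
\begin{equation}\label{eq:root}
V(Q^*,2D-1)=L\ln2,
\end{equation}
and $Q^*\ge 2D-1+L$. We will need to know how well the tangent planes $\lambda_\beta$ approximate $V$.

\begin{lemma}\label{lem:tangent}
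Let $x>y>0$, $\tau=y/x$ and $\beta=2y/(x+y)$. For all $x'\ge x/2$ and $y'\ge0$,
\[
0\le V(x',y')-\lambda_\beta(x',y')\le 2(y'-\tau x')^2/y .
\]
\end{lemma}

\begin{proof}
The first inequality holds by definition. Put $p=y/(x+y)$ and $p'=y'/(x'+y')$. Extending the supremum in the definition of $V$ to $(0,2)$ bounds the difference by
\[
(x'+y')\Big[p'\ln\frac{p'}p+(1-p')\ln\frac{1-p'}{1-p}\Big]
\le(x'+y')\frac{(p'-p)^2}{p(1-p)}
=\frac{x}{x'+y'}\cdot\frac{(y'-\tau x')^2}{y},
\]
where we used $\ln u\le u-1$. Finally, $x/(x'+y')\le2$.
\end{proof}

\subsection{Near-Optimal Evasion}

Let $Q(D,L)$ be the least $q$ with the following property. For all initial data with parameters $D$ and $L$, some deterministic algorithm finds an \IMAC\ within $q$ queries for every classifier that has a convex positive class and agrees with the data. We count only queries. Implied constants are absolute unless a subscript shows otherwise.

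\section{EVASION OF CONVEX CLASSES}

We first give the algorithm. We then show that every evasion algorithm yields a strategy for the half-lie game, and bound what such strategies can achieve.

\subsection{\IMAC\ Search for a Convex $\Xp$}

Convexity enters through the vertex argument of \citet{nelson10}, which we use in the following form.

\begin{lemma}\label{lem:vertex}
Suppose that for each $\e\in\W$ we have $a_\e\ge0$, and that either $a_\e=0$ or $\x^A+C^+(1+\epsilon)^{a_\e}\e$ is positive. Then the level of the $\MAC$ is at least $a=\min_\e a_\e$.
\end{lemma}

\begin{proof}
For $a=0$ this is the assumption $C^+\le\MAC$. Otherwise let $C=C^+(1+\epsilon)^a$. Each point $\x^A+C\e$ lies between $\x^A$ and another positive point, so it is positive. The convex hull of these $2D$ points contains every instance of cost at most $C$.
\end{proof}

\subsubsection{Weighted Multi-Line Search}

A negative answer at level $t$ rules out all levels above $t$. A positive answer rules out the levels below $t$ for one direction only. Algorithm~\ref{alg:wmls} therefore keeps those lower levels and discounts them by a factor $\beta$. It places each query so that both answers remove the same fraction of the total weight.

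\begin{algorithm}[ht]
\caption{Weighted Multi-Line Search, with parameter $0<\beta<1$}\label{alg:wmls}
\begin{algorithmic}
\STATE $\x^*\gets\x^-$;\quad $b\gets m$;\quad $a_\e\gets0$ for all $\e\in\W$
\WHILE{$b-\min_\e a_\e>1$}
\STATE Choose $\e\in\W$ with the smallest $a_\e$, and let $a\gets a_\e$
\STATE Let $w(v)=\beta^{\,|\{\mathbf i\in\W\,:\,a_{\mathbf i}\ge v\}|}$
\STATE Find $t\in(a,b)$ with $\int_a^t w(v)\,dv=\frac1{2-\beta}\int_a^b w(v)\,dv$
\STATE Query $\x\gets\x^A+C^+(1+\epsilon)^t\e$
\STATE \textbf{if} $\x$ is negative \textbf{then} $b\gets t$ and $\x^*\gets\x$ \textbf{else} $a_\e\gets t$
\ENDWHILE
\STATE \textbf{return} $\x^*$
\end{algorithmic}
\end{algorithm}

On $(a,b]$ the weight $w$ is a step function with at most $2D$ pieces. If the $a_\e$ are kept sorted, finding $t$ takes $\bigO(D)$ arithmetic operations.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:wmls} returns an \IMAC\ after at most
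\[
\left\lceil\frac{L+(2D-1)\log_2(1/\beta)}{\log_2(2-\beta)}\right\rceil
\]
queries. In particular, $Q(D,L)\le\lceil Q^*(D,L)\rceil$.
\end{theorem}

\begin{proof}
Write $a=\min_\e a_\e$. At all times $a<b$, the instance $\x^*$ is negative with cost at level $b$, and the $\MAC$ has level at least $a$ by Lemma~\ref{lem:vertex}. So the output is an \IMAC.

Let $\Phi=\int_a^bw(v)\,dv$, which starts at $m\le2^L$. A negative answer replaces $\Phi$ by $\Phi/(2-\beta)$. A positive answer multiplies $w$ by $\beta$ on $(a,t]$ and may raise $a$, so the new value is at most
\[
\beta\,\frac{\Phi}{2-\beta}+\Big(1-\frac1{2-\beta}\Big)\Phi=\frac{\Phi}{2-\beta}.
\]
For $v>a$, at most $2D-1$ directions have $a_{\mathbf i}\ge v$. Hence $\Phi\ge\beta^{2D-1}(b-a)$, and after $q$ queries
\[
b-a\le2^L\,\beta^{-(2D-1)}(2-\beta)^{-q}.
\]
The right side is at most $1$ once $q$ reaches the stated value.
\end{proof}

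For example, take $D=1000$ and $L=100$. The guarantee $L+(2\lceil\sqrt L\rceil+1)\cdot2D$ of \citet{nelson10} is $42{,}100$ queries. Theorem~\ref{thm:upper} with $\beta=0.83$ gives $2{,}814$.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For all $D,L\ge1$:
\begin{enumerate}
\item[(i)] $Q(D,L)\ge Q^*(D,L)-\bigO\big(\sqrt{D\log2D}\big)$;
\item[(ii)] for every $\delta>0$, if $L\ge\delta D$ then $Q(D,L)\ge Q^*(D,L)-\bigO_\delta(\log2D)$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this subsection. We call the party that answers the queries the \emph{defender}.

\subsubsection{From Convex Bodies to Half-Lies}

A \emph{position} of the half-lie game is a bounded measurable set $H\subset\mathbb R$ of \emph{candidates} with a measurable \emph{allowance} $\kappa:H\to\{0,1,2,\dots\}$. A \emph{question} is any measurable set $S\subset\mathbb R$. The answer `$-$' removes all candidates outside $S$. The answer `$+$' lowers by one the allowance of each candidate in $S$, and removes those whose allowance becomes negative. Thus `$-$' truthfully asserts that a hidden value is in $S$, while `$+$' may be a lie.

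A position is \emph{$q$-solvable} if some adaptive strategy of $q$ questions leaves candidates of total measure at most $1$, whatever the answers. Deleting candidates or increasing $q$ preserves solvability. For integers $q,k\ge0$, let $M(q,k)$ be the supremum of the measure of $H$ over $q$-solvable positions with $\kappa\equiv k$. Every candidate survives its truthful string of answers, so a $q$-solvable position has measure at most $2^q$. If $q\le k$, every candidate survives the all-`$+$' string, so $M(q,k)=1$.

\begin{lemma}\label{lem:reduce}
Fix any initial data, and let $m_0=\log_{1+\epsilon}\min\{2,C^-/C^+\}$. If a deterministic algorithm always finds an \IMAC\ within $q$ queries, then $m_0\le M(q,2D-1)$.
\end{lemma}

\begin{proof}
After translating and rescaling the coordinates, we may take $\x^A=\mathbf 0$ and all $c_d=1$. Put $R=C^-$ and $r=\max\{C^+,R/2\}$, so that $R=r(1+\epsilon)^{m_0}$. For $\mathbf u\in(0,m_0]^{\W}$ let
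\[
\Xp_{\mathbf u}=\big\{\x:\ \|\x\|_1<R,\ \ \e^\top\x<r(1+\epsilon)^{u_\e}\text{ for all }\e\in\W\big\}.
\]
This set is convex, contains $\x^A$ and excludes $\x^-$. Its $\MAC$ is $r(1+\epsilon)^{\min_\e u_\e}\ge C^+$.

A query with $\|\x\|_1\ge R$ is negative for all $\mathbf u$. If $\|\x\|_1<R\le2r$, then at most one $\e$ has $\e^\top\x>r$. If there is none, the query is positive for all $\mathbf u$. Otherwise $\e^\top\x=r(1+\epsilon)^t$ with $0<t<m_0$, and the query is negative exactly when $u_\e\le t$.

We now play the game from $H=(0,m_0]$ and $\kappa\equiv2D-1$ by simulating the algorithm. Keep an interval $(a_\e,b_\e]$ for each $u_\e$, initially $(0,m_0]$. If the intervals determine the label of a query, return that label. Otherwise the query tests whether $u_\e\le t$ for some $t\in(a_\e,b_\e)$. Ask the question $(0,t]$ and pass its answer to the algorithm. Set $b_\e\gets t$ on `$-$' and $a_\e\gets t$ on `$+$'.

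The intervals stay nonempty, and every $\mathbf u$ in their product agrees with all answers so far. So the algorithm stops within $q$ queries, and its output $\x^*$ is an \IMAC\ for every such $\mathbf u$.

By induction on the questions, each surviving candidate $v$ satisfies
\[
v\le\min_\e b_\e,\qquad |\{\e:a_\e<v\}|\ge\kappa(v)+1 .
\]
Indeed, `$-$' removes all $v>t$. The answer `$+$' lowers the count by at most one, and only for $v\le t$, where it also lowers $\kappa(v)$.

For a final survivor $v$, choose $\e$ with $a_\e<v$. Set $u_\e=v$, and $u_{\mathbf i}=b_{\mathbf i}$ for $\mathbf i\ne\e$. This $\mathbf u$ is in the product and has minimum $v$, so
\[
r(1+\epsilon)^v\le A(\x^*)\le r(1+\epsilon)^{v+1}.
\]
All survivors therefore lie in an interval of length $1$.
\end{proof}

It remains to show that $\ln M(q,k)$ cannot much exceed $V(q,k)$. For small $k$ a standard packing argument is enough; compare \citet{rivest} and \citet{dumitriu}.

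\begin{lemma}\label{lem:rough}
For all integers $q,k\ge0$, we have $\ln M(q,k)\le V(q,k)+4k$.
\end{lemma}

\begin{proof}
The cases $k=0$ and $q\le k$ follow from the remarks above, so let $q>k\ge1$. We claim that
\[
M(q,k)\le2^{q+1}(8k/q)^k .
\]
For $q<4k$ this follows from $M(q,k)\le2^q$. Otherwise fix a solving strategy and let $h=\lceil q/4\rceil\ge k$. By Hoeffding's inequality, at most $2^qe^{-q/8}$ answer strings contain fewer than $h$ negative answers. The candidates that survive at least one of these strings have measure at most $2^qe^{-q/8}\le2^q(8k/q)^k$.

Let $v$ be any other candidate, and let $I$ be a $k$-subset of $\{1,\dots,h\}$. Answer truthfully for $v$, except at the $i$th question containing $v$ for each $i\in I$. Then $v$ survives, so there are at least $h$ negative answers, and hence at least $h$ questions contain $v$. Different sets $I$ thus give different strings, and $v$ survives at least $\binom hk\ge(q/4k)^k$ of the $2^q$ strings. Such candidates have measure at most $2^q(4k/q)^k$. This proves the claim.

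Finally, $V(q,k)\ge\lambda_{k/q}(q,k)\ge q\ln2-k-k\ln(q/k)$. So $\ln M(q,k)-V(q,k)\le\ln2+k\ln8+k\le4k$.
\end{proof}

\subsubsection{A Randomized Defender}

Fix a strategy and a candidate $v$. Call an answer string $\omega$ \emph{admissible} for $v$ if each `$-$' in it answers a question containing $v$. Let $Y=Y(\omega)$ be the number of negative answers. Let $J=J(v,\omega)$ be the number of \emph{lies}, that is, of positive answers to questions containing $v$.

For $0<\beta<1$, the \emph{$\beta$-defender} for $v$ answers `$+$' whenever $v\notin S$. When $v\in S$, it answers `$+$' with probability $\beta$ and `$-$' otherwise. It produces an admissible string $\omega$ of length $t$ with probability
\begin{equation}\label{eq:measure}
P_v(\omega)=\beta^J(1-\beta)^Y=e^{\lambda_\beta(t,J)}\,\pi(\omega),
\qquad\text{where}\quad \pi(\omega)=\frac{(1-\beta)^Y}{(2-\beta)^t}.
\end{equation}
Here $\pi$ is the law of $t$ independent answers, each negative with probability $(1-\beta)/(2-\beta)$. It depends on neither $v$ nor the strategy.

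The adversary controls how often $v\in S$, and so can make a fixed $\beta$-defender spend its lies too quickly or too slowly. We therefore run the defender in phases, choosing a new $\beta$ for each. In the next lemma a phase ends at a stopping time that keeps the error in Lemma~\ref{lem:tangent} small.

\begin{lemma}\label{lem:uniform}
Let $\alpha=272$, $N\ge3$ and $\Lambda=\ln N$. For all integers $0\le q\le N$ and $k\ge0$,
\[
\ln M(q,k)\le V\big(q+\alpha\sqrt{\Lambda k},\,k\big)+4\alpha^2\Lambda .
\]
\end{lemma}

\begin{proof}
Write $g(k)=\alpha\sqrt{\Lambda k}$ and $U(q,k)=V(q+g(k),k)$. We use induction on $q$. The claim is trivial for $q\le k$, and it follows from Lemma~\ref{lem:rough} for $k\le\alpha^2\Lambda$. Assume $q>k>\alpha^2\Lambda$, and put
\[
\rho=\frac{g(k)}k<1,\qquad x=q+g(k)\le2q,\qquad\tau=\frac kx,\qquad\sigma=1-\tau .
\]
Then $\sigma\ge\rho/(1+\rho)\ge\rho/2$. Let
\[
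\beta_0=\frac{2\tau}{1+\tau},\qquad\beta=\Big(1+\frac\rho8\Big)\beta_0 .
\]
We have $U(q,k)=\lambda_{\beta_0}(x,k)$. Also $1-\beta_0\ge\sigma/2\ge\rho/4$, so $\beta<1$.

\emph{One phase.} Take a $q$-solvable position with $\kappa\equiv k$ and a strategy that solves it. Run the $\beta$-defender for a candidate $v$. After $t$ answers, of which $j$ are lies, let
\[
G=\sigma j+\tau(t-j).
\]
Stop as soon as $G\ge B$, where $B=\sqrt{\Lambda k}=\rho k/\alpha\ge1$. Each answer raises $G$ by at most $1$, so $G\le2B$ throughout the phase. Consequently
\[
j\le\frac{2B}\sigma\le\frac{4k}\alpha,\qquad t-j\le\frac{2B}\tau\le\frac{2x}\alpha .
\]
This gives $j<k$, $t\le6x/\alpha<q$ and $t+\rho j/2\le8x/\alpha\le x/2$. In particular, the phase ends before the questions or the lies run out. There are at most $N^2$ possible final pairs $(t,j)$, and all have $t\ge1$.

Fix such a pair and a string $\omega$ of length $t$. The candidates for which $\omega$ is admissible with $J=j$ form a $(q-t)$-solvable position with allowance $k-j$. Their measure is at most $M(q-t,k-j)$. For each $v$, the probabilities of the stopped strings sum to $1$. Integrating this identity over $v$ and applying Eq.~\eqref{eq:measure} gives
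\begin{equation}\label{eq:cut}
M(q,k)\le\sum_{(t,j)}e^{\lambda_\beta(t,j)}M(q-t,k-j),
\end{equation}
where the sum is over the possible final pairs.

\emph{Bounding each term.} Put $x'=x-t-\rho j/2\ge x/2$. Concavity gives $g(k-j)\le g(k)-\rho j/2$, so $U(q-t,k-j)\le V(x',k-j)$. Since $j-\tau t=\sigma j-\tau(t-j)$ and $\rho/2\le\sigma$,
\[
|k-j-\tau x'|\le|j-\tau t|+\tau\rho j/2\le2G\le4B .
\]
Lemma~\ref{lem:tangent} and the inequality $\ln(2-\beta_0)\ge\sigma/2$ from Eq.~\eqref{eq:V} now yield
\[
U(q-t,k-j)\le U(q,k)-\lambda_{\beta_0}(t,j)-\frac{\rho\sigma j}4+32\Lambda .
\]
Moreover $(2-\beta)/(2-\beta_0)=1-\rho\tau/8$, and so
\[
\lambda_\beta(t,j)-\lambda_{\beta_0}(t,j)\le\frac\rho8(j-\tau t)=\frac{\rho\sigma j}4-\frac{\rho G}8 .
\]
Add the last two displays. Since $\rho G\ge\rho B=\alpha\Lambda$ and $\alpha/8=34$, we obtain
\[
\lambda_\beta(t,j)+U(q-t,k-j)\le U(q,k)-2\Lambda .
\]
By the induction hypothesis, each term of Eq.~\eqref{eq:cut} is at most $N^{-2}\exp(U(q,k)+4\alpha^2\Lambda)$. Summing proves the claim.
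\end{proof}

\subsubsection{Reducing the Error to a Logarithm}

When $k/q$ is bounded away from $1$, a phase can use a constant fraction of the remaining questions. The reason is that $Y$, which the adversary sees, predicts the hidden count $J$ to within about $\sqrt k$. To lose only a constant factor per phase, we allow the candidates' allowances to range over a window of that width.

For integers $q,k\ge1$ define
\[
z(q,k)=\ln\sup\int_He^{-V(q,\kappa(v))}\,dv,
\]
where the supremum is over $q$-solvable positions with $k\le\kappa\le k+\sqrt k$. Then $z(q,k)\le q\ln2$. Write $\Gamma(q,k)=\ln M(q,k)-V(q,k)$. Splitting a position by allowance shows that
\begin{equation}\label{eq:window}
\Gamma(q,k)\le z(q,k)\le\ln(1+\sqrt k)+\max_{k\le h\le2k}\Gamma(q,h).
\end{equation}

\begin{lemma}\label{lem:phase}
Let $0<\tau_1<1$ and $\theta=(1-\tau_1)^2/24$. Suppose $16\le k\le\tau_1q$ and $T=\lfloor\theta q\rfloor\ge1$. With $\tau=k/q$ and $q'=q-T$,
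\[
z(q,k)\le27+Z,\qquad\text{where}\quad Z=\sup_{k'\ge1}\Big[z(q',k')-\frac{(k'-\tau q')^2}k\Big].
\]
\end{lemma}

\begin{proof}
Take a position as in the definition of $z(q,k)$ and a strategy that solves it. Let $\beta=2k/(q+k)$ and $\mu=\beta/(1-\beta)=2k/(q-k)$. The choice of $\theta$ ensures that
\[
T\mu\le k/4,\qquad T\mu^2\le k/6 .
\]

Run the $\beta$-defender for $v$ for $T$ steps. If $v\notin S$, the quantity $J-\mu Y$ does not change. If $v\in S$, it changes by $1$ with probability $\beta$ and by $-\mu$ otherwise; this increment has mean $0$ and variance $\mu$. So $J-\mu Y$ is a martingale whose final variance is at most $k/4$. Call $(v,\omega)$ \emph{good} if $\omega$ has length $T$, is admissible for $v$, and satisfies $|J-\mu Y|\le\sqrt k$. By Chebyshev's inequality, the good strings have $P_v$-probability at least $3/4$.

For a good pair, $J\le k/4+\sqrt k\le k/2$. So $v$ survives with allowance $\kappa'=\kappa(v)-J\ge k/2$. Using $V\ge\lambda_\beta$ and Eq.~\eqref{eq:measure},
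\begin{equation}\label{eq:good}
\tfrac34\,e^{-V(q,\kappa(v))}
\le\sum_{\omega:\,(v,\omega)\text{ good}}P_v(\omega)\,e^{-\lambda_\beta(q,\kappa(v))}
=\sum_{\omega:\,(v,\omega)\text{ good}}\pi(\omega)\,e^{-\lambda_\beta(q',\kappa')} .
\end{equation}

Now fix $\omega$, and let $H_\omega$ be the set of $v$ for which $(v,\omega)$ is good. With allowances $\kappa'$, this is a $q'$-solvable position. Put $\xi=\tau T-\mu Y$ and $s=|\xi|+2\sqrt k$. On $H_\omega$,
\[
\kappa'-\tau q'=\xi+(\kappa(v)-k)-(J-\mu Y)\in\big[\xi-\sqrt k,\ \xi+2\sqrt k\big].
\]
Cover the values of $\kappa'$ by windows $[k',k'+\sqrt{k'}]$, each starting at the least value not yet covered. Consecutive starting points are more than $\sqrt{k/2}$ apart, so five windows suffice. Each starting point has $|k'-\tau q'|\le s$, and hence $z(q',k')\le Z+s^2/k$. With Lemma~\ref{lem:tangent}, this gives
\[
\int_{H_\omega}e^{-\lambda_\beta(q',\kappa')}\,dv
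\le e^{2s^2/k}\int_{H_\omega}e^{-V(q',\kappa')}\,dv
\le5e^{Z+3s^2/k}\le5e^{Z+24+6\xi^2/k}.
\]

Under $\pi$, the count $Y$ is binomial and $\mathbb E_\pi[\mu Y]=T\beta/(2-\beta)=\tau T$. Hoeffding's inequality and $T\mu^2\le k/6$ give $\pi(6\xi^2/k\ge u)\le2e^{-2u}$ for $u\ge0$. Therefore
\[
\mathbb E_\pi e^{6\xi^2/k}\le1+\int_0^\infty2e^{-u}\,du=3 .
\]
Integrating Eq.~\eqref{eq:good} over $v$ now gives $\int_He^{-V(q,\kappa(v))}dv\le20e^{Z+24}\le e^{Z+27}$.
\end{proof}

\begin{lemma}\label{lem:log}
Let $0<\tau_0<1$. If $1\le k\le\tau_0q$, then $\ln M(q,k)\le V(q,k)+\bigO_{\tau_0}(\ln2k)$.
\end{lemma}

\begin{proof}
Let $\tau_1=(1+\tau_0)/2$, take $\theta$ as in Lemma~\ref{lem:phase}, and put $K_1=56/\theta$. The ratio $k/q$ may drift upwards from phase to phase. To account for this, let
\[
\phi(q,k)=\big(\max\{0,\,k-\tau_0q\}\big)^2/q .
\]
We show that there is a constant $K_2=K_2(\tau_0)$ such that
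\begin{equation}\label{eq:claim}
z(q,k)\le K_1\ln k+\frac\theta8\phi(q,k)+K_2\qquad\text{for all }q,k\ge1 .
\end{equation}
The lemma then follows from Eq.~\eqref{eq:window}, since $\phi(q,k)=0$ when $k\le\tau_0q$.

\emph{Case 1: $k\le K_1^2$.} Lemma~\ref{lem:rough} and Eq.~\eqref{eq:window} give $z(q,k)\le\ln(1+K_1)+8K_1^2$.

\emph{Case 2: $k>K_1^2$ and $k>\tau_1q$.} Here $q<2k$. Apply Lemma~\ref{lem:uniform} with $N=2k$. Since $V$ has slope at most $\ln2$ in its first argument, Eq.~\eqref{eq:window} gives $z(q,k)\le\bigO(\sqrt{k\ln k})$. On the other hand, $\phi(q,k)\ge(1-\tau_0/\tau_1)^2k/2$, which is linear in $k$.

We can therefore fix $K_2$ so that Eq.~\eqref{eq:claim} holds in both cases. The remaining case is by induction on $q$.

\emph{Case 3: $K_1^2<k\le\tau_1q$.} Lemma~\ref{lem:phase} applies, and in its notation $T\ge\theta q/2\ge\theta k/2$ and $q'\ge q/2$. For any integer $k'\ge1$ put $\Delta=k'-\tau q'$. Then
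\[
K_1\ln\frac{k'}k\le K_1\Big(\frac\Delta k-\frac Tq\Big)
\le\frac{\Delta^2}{2k}+\frac{K_1^2}{2k}-28\le\frac{\Delta^2}{2k}-27 .
\]
Let $u=\max\{0,\tau-\tau_0\}$, so that $\phi(q,k)=qu^2$. By the Cauchy--Schwarz inequality,
\[
\phi(q',k')\le\frac{(uq'+|\Delta|)^2}{q'}
\le\frac{q'+T}{q'}\Big(u^2q'+\frac{\Delta^2}T\Big)
\le\phi(q,k)+\frac{4\Delta^2}{\theta k}.
\]
These two bounds and the induction hypothesis at $(q',k')$ give
\[
z(q',k')-\frac{\Delta^2}k\le K_1\ln k+\frac\theta8\phi(q,k)+K_2-27 .
\]
Lemma~\ref{lem:phase} now yields Eq.~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=Q(D,L)$ and $k=2D-1$. Apply Lemma~\ref{lem:reduce} to data with $C^-/C^+=2$ and $1+\epsilon=2^{2^{-L}}$. It gives $M(q,k)\ge2^L$, and in particular $q>k$.

For (ii), put $\bar q=\max\{q,\lceil(1+\delta/4)k\rceil\}$. Then $M(\bar q,k)\ge2^L$, so Lemma~\ref{lem:log} gives
\[
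L\ln2\le V(\bar q,k)+\bigO_\delta(\ln2k).
\]
By Eq.~\eqref{eq:V}, the slope of $V(\cdot,k)$ beyond $\bar q$ is at least a positive constant depending only on $\delta$. So Eq.~\eqref{eq:root} gives $Q^*\le\bar q+\bigO_\delta(\ln2k)$. If $\bar q=q$, we are done. Otherwise
\[
(1+\delta/2)k\le k+L\le Q^*\le(1+\delta/4)k+\bigO_\delta(\ln2k).
\]
This forces $k$, and hence $Q^*$, to be $\bigO_\delta(1)$, and (ii) is then trivial.

For (i), we may assume $L\le D$, by (ii) with $\delta=1$. Theorem~\ref{thm:upper} with $\beta=2^{-1/2}$ gives $q\le6D$. Apply Lemma~\ref{lem:uniform} with $N=6D$, and let $g=\alpha\sqrt{k\ln N}=\bigO(k)$. We get
\[
L\ln2\le V(q+g,k)+\bigO(\ln N).
\]
Beyond $q+g$, the slope of $V(\cdot,k)$ is at least $g/(2(k+g))=\Omega(\sqrt{(\ln N)/k})$. Hence $Q^*\le q+\bigO(\sqrt{k\ln N})$.
\end{proof}

The particular data used in this proof are not essential. By Lemma~\ref{lem:reduce}, the same lower bounds hold for any initial data with $m_0\ge2$ if $L$ is replaced by $\lfloor\log_2m_0\rfloor$. This is at least $L-1$ whenever $C^-/C^+\le2$.

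\subsection{Consequences}

\begin{corollary}\label{cor:regimes}
We have $Q(D,L)/Q^*(D,L)\to1$ as $D+L\to\infty$. Moreover:
\begin{enumerate}
\item[(a)] $Q(D,L)\le c^*(D+L)$ for all $D,L\ge1$, where $c^*=1/\log_2(2-2^{-1/2})=2.698\ldots$, and no smaller constant has this property.
\item[(b)] If $D\to\infty$ and $L/D\to\infty$, then
\[
Q(D,L)=L+(2D-1)\log_2\frac{eL}{4D}+o(D).
\]
\item[(c)] If $L/D\to0$ and $L/\log D\to\infty$, then
\[
Q(D,L)=2D+(1+o(1))\sqrt{8DL\ln2}.
\]
\item[(d)] If $L=\lfloor\frac12\log_2D\rfloor$ and $D\to\infty$, then $Q^*-Q=\Theta(\sqrt{D\log D})$. So the error term in Theorem~\ref{thm:lower}(i) has the best possible order.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $k=2D-1$. The first statement follows from Theorems~\ref{thm:upper} and~\ref{thm:lower} and $Q^*\ge k+L$.

(a) With $\beta=2^{-1/2}$, Theorem~\ref{thm:upper} gives $Q\le\lceil c^*(L+D-\frac12)\rceil\le c^*(D+L)$. The same $\beta$ attains $V(x_0,2)$ for $x_0=4\sqrt2-2$. Thus $\gamma=V(x_0,2)/\ln2$ equals $x_0/c^*-1$ and is positive. Let $D\to\infty$ with $L/D\to\gamma$. Then Eq.~\eqref{eq:root} and homogeneity give $Q^*/D\to x_0$, and so $Q/(D+L)\to c^*$.

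(b) As $x/k\to\infty$, Eq.~\eqref{eq:V} gives $V(x,k)/\ln2=x-k\log_2\frac{ex}{2k}+o(k)$. Hence $Q^*\sim L$ and $Q^*=L+k\log_2\frac{eL}{2k}+o(k)$. Replacing $2k$ by $4D$ in the logarithm, and $Q^*$ by $Q$, costs $o(D)$.

(c) For $s=o(k)$, Eq.~\eqref{eq:V} gives $V(k+s,k)=(1+o(1))s^2/(4k)$. So whenever $L=o(D)$,
\begin{equation}\label{eq:small}
Q^*=k+(1+o(1))\sqrt{4kL\ln2}.
\end{equation}
If $L/\log D\to\infty$, the error in Theorem~\ref{thm:lower}(i) is $o(\sqrt{DL})$.

(d) Consider the algorithm that starts with $b=m$ and repeatedly queries a remaining direction at level $b-1$. It lowers $b$ by one on a negative answer and discards the direction on a positive answer. It stops when $b\le1$ or no direction remains. By Lemma~\ref{lem:vertex}, the cheapest negative instance that it knows is then an \IMAC. Thus $Q\le2D+2^L\le2D+\sqrt D$. Comparing with Eq.~\eqref{eq:small} gives $Q^*-Q=\Omega(\sqrt{D\log D})$, and Theorem~\ref{thm:lower}(i) gives the reverse bound.
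\end{proof}

Our bounds on $M(q,k)$ allow arbitrary questions, so they also apply to coding. The Z-channel may turn a transmitted $1$ into a $0$ but never the reverse. Let $R(\tau)$ be the largest asymptotic rate of codes of length $q$, with noiseless feedback, that correct every pattern of at most $\lceil\tau q\rceil$ such errors.

\begin{corollary}
For $0<\tau<1$,
\[
R(\tau)=(1+\tau)-(1+\tau)\log_2(1+\tau)+\tau\log_2\tau .
\]
\end{corollary}

\begin{proof}
That $R(\tau)$ is at least the right side is Theorem~1 of \citet{deppe}. For the converse, take a code of length $q$ with $n$ messages that corrects $k$ errors. Represent message $i$ by the interval $(i-1,i]$. At each step, ask the union of the intervals whose messages would now send a $1$, and read the answer `$-$' as a received $1$. At most one interval survives any answer string, so $n\le M(q,k)$. Lemma~\ref{lem:log} with any $\tau_0\in(\tau,1)$ gives $R(\tau)\le V(1,\tau)/\ln2$, which is the stated expression.
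\end{proof}

\section{CONCLUSIONS \& FUTURE WORK}

For a convex positive class and a weighted $\ell_1$ cost, deterministic near-optimal evasion takes $Q^*(D,L)$ queries, up to an error that is sublinear in the dimension and independent of the accuracy. A weighted search along the axes attains this value, so in the worst case an adversary gains almost nothing by querying elsewhere.

Several questions remain. Our lower bound is for deterministic algorithms, and the corresponding sharp bound for randomized ones is open. It also uses convex bodies with many facets, and linear classifiers may be easier to evade. The hard bodies have their $\MAC$ within a factor of two of $C^-$, so we have not determined the best use of queries when most of $L$ is due to a very large ratio $C^-/C^+$. Finally, can $Q(D,L)$ be described to within an additive constant?

\end{document}
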